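# Sharp sparsity thresholds and attainable sparsity profiles for $l_p$-regularization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For $l_p$-regularized least squares with $0<p<1$, Jiao, Chen and Yin gave a value of the regularization parameter $\lambda$ beyond which every global minimizer has fewer than $k$ nonzero entries. We study how far this result can be improved. Under bounds on the column norms and the spectral norm of the matrix, we find the best threshold, exactly for $p\le 2/3$ and up to a factor $1+O(1/k)$ for each fixed $p>2/3$. The thresholds for different $k$ also obey a Bessel-type inequality. For fixed $p$, matrices of norm at most one and growing dimension, this inequality is the only restriction, up to an absolute constant factor, on the step functions of $\lambda$ that the sparsity can follow on disjoint compact intervals. Two further examples are constructed. In sufficiently large dimension, the number of zero entries can be prescribed on finitely many disjoint compact sets of pairs $(\lambda,p)$, even for matrices arbitrarily close to the identity. With $n\ge3$ variables and no restriction on conditioning, the sparsity can change $6(1+\sqrt6)^{n-3}$ times as $\lambda$ varies, which for $n\ge14$ exceeds the number $3^n$ of sign patterns.

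**Keywords:** $l_p$-regularization problems, Global minimizer, Sparsity threshold, Thresholding function, Regularization path

**Mathematics Subject Classification:** 90C26, 90C31, 62J07

## Background

We consider the global minimizers of

$$
\min_{s\in\mathbb R^n} f_\lambda(s):=\|As-b\|^2+\lambda\|s\|_p^p, \tag{1}
$$

where $A=(a_1,\dots,a_n)\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\lambda>0$ and $0<p<1$. Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\|s\|_0$ denotes the number of nonzero entries of $s$. The model is used for variable selection and sparse recovery (Frank and Friedman 1993; Chartrand 2007), where $\lambda$ and $p$ are tuned to obtain a desired sparsity.

Chen et al. (2010) bounded the nonzero entries of local minimizers away from zero. Chen et al. (2014a) deduced that every global minimizer has $\|s\|_0<k$ once $\lambda\ge\beta(k)$. Jiao et al. (2016, Theorem 4) obtained another such threshold from a fixed point condition for global minimizers. When $\max_i\|a_i\|=1$, the two thresholds are

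$$
\beta(k)=C\left(\frac{\|b\|^2}{k}\right)^{1-p/2},\qquad C=\left(\frac{2}{p(1-p)}\right)^{p/2}\quad\text{and}\quad C=\left(\frac{\|A\|^2}{1-p}\right)^{p/2}, \tag{2}
$$

respectively. Neither paper determines the best threshold, or which behavior is possible below it.

More is known at the two ends of the range of $p$. For $p=0$ the sparsity is monotone in $\lambda$ (see Nikolova 2016). For $p=1$ and invertible $A$, each sign pattern occupies a single interval of $\lambda$, and Mairal and Yu (2012) showed that the worst path has $(3^n+1)/2$ linear pieces. For $0<p<1$, Yukawa and Amari (2013) studied the discontinuity of the path of global minimizers.

The paper is organized as follows. "Technical preliminaries" recalls the scalar problem. "The sharp threshold for sparsity" replaces both constants in (2) by the best one, whose form changes at $p=2/3$. "A Bessel inequality for the thresholds" shows that one problem cannot be extremal for all $k$ at once. "Thresholding networks and dependence on the parameters" develops our main construction and prescribes zero entries on compact sets of pairs $(\lambda,p)$. "Attainable sparsity profiles" proves a converse of the Bessel inequality for $\|A\|\le1$, up to a constant factor. "The number of changes of sparsity" exceeds the bound $3^n$, which holds for $p=1$. A numerical comparison and a conclusion follow.

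## Technical preliminaries

Put $\varphi(x)=\operatorname{sign}(x)|x|^{p-1}$ and $\psi(x)=x+\frac{\lambda p}{2}\varphi(x)$ for $x\ne0$, and let

$$
c=\frac{p}{2(1-p)},\qquad \gamma=1+c,\qquad L=L(\lambda)=[\lambda(1-p)]^{1/(2-p)},\qquad r^*=r^*(\lambda)=\gamma L(\lambda).
$$

Note that $c\le1$ if and only if $p\le2/3$.

**Lemma 1** (Chen et al. 2014b; Jiao et al. 2016, Propositions 1 and 2) *The minimizers of $(x-u)^2+\lambda|x|^p$ over $x\in\mathbb R$ are as follows.*

1. *If $|u|<r^*$, the only minimizer is $0$.*
2. *If $|u|=r^*$, the minimizers are $0$ and $L\operatorname{sign}(u)$.*
3. *If $|u|>r^*$, the only minimizer is the unique root of $\psi(x)=u$ with $|x|>L$.*

Write $h_\lambda(u)$ for the minimizer (either one in case 2), and $e_\lambda(u)$ for the minimum value. On $[L,\infty)$ we have $\psi'\ge1-p/2$ and $\psi''>0$. Hence $h_\lambda(u)$ is smooth in $(u,\lambda,p)$ where $|u|\ne r^*$, and $\partial_u^2h_\lambda(u)<0$ and $\partial_\lambda h_\lambda(u)<0$ for $u>r^*$. Since $\psi(L)-L=cL<r^*$, we also have

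$$
|u-h_\lambda(u)|\le r^*,\quad\text{with strict inequality if } |u|\ne r^*. \tag{3}
$$

Case 2 of Lemma 1 says that

$$
x^2+\lambda|x|^p\ge2r^*x\quad\text{for all }x,\quad\text{with equality for }x\in\{0,L\}. \tag{4}
$$

The following coordinatewise conditions are known (Marjanovic and Solo 2014; see also Zeng et al. 2015).

**Lemma 2** *If $s$ is a global minimizer of (1) and $s_i\ne0$, then*

$$
|s_i|\ge L(\lambda/\|a_i\|^2),\qquad a_i^T(b-As)=\tfrac{\lambda p}{2}\varphi(s_i).
$$

*Proof* Clearly $a_i\ne0$. Fix the other entries, divide $f_\lambda$ by $\|a_i\|^2$ and apply Lemma 1. □

**Definition 1** (*Sparsity thresholds*) For $k\ge1$, let $\lambda_k$ be the supremum of those $\lambda$ for which some global minimizer of (1) has at least $k$ nonzero entries. Put $\lambda_k=0$ if there is no such $\lambda$, and let $r_k=r^*(\lambda_k)$.

Global minimizers satisfy $\lambda\|s\|_p^p\le\|b\|^2$. By this bound and Lemma 2, $\lambda_k$ is finite, and by compactness the supremum is attained when it is positive. For $A=I$, the number $r_k$ is the $k$th largest of the $|b_i|$.

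Replacing $(A,\lambda)$ by $(A/\sigma,\lambda\sigma^{-p})$ with $\sigma>0$ preserves the supports of the minimizers. The normalizations of $A$ below therefore lose no generality. We write $\mathbf 1$ for a vector of ones.

## The sharp threshold for sparsity

**Theorem 1** *Let $1\le\rho\le\infty$ and set*

$$
\theta=\min\{\rho,\max\{1,c\}\},\qquad \beta^*(k)=\frac1{1-p}\left(\frac{\theta\,\|b\|^2}{(\theta+c)^2\,k}\right)^{1-p/2}.
$$

1. *If $\|a_i\|\le1$ for all $i$ and $\|A\|^2\le\rho$, then $\lambda_k\le\beta^*(k)$. Thus, for $\lambda>\beta^*(k)$, every global minimizer has $\|s\|_0<k$.*
2. *If $\theta=1$, equality holds for $A=I_k$ and $b=\gamma\mathbf 1$. If $1<\theta<k$, there are a $k\times k$ matrix $A$ with unit columns and $\|A\|^2=\theta$, and a vector $b\ne0$, such that*

$$
\lambda_k\ge\frac{k-\theta}{k-1}\,\beta^*(k).
$$

*Proof* 1. Let $s$ be a global minimizer whose support $T$ has at least $k$ elements. Dividing $b$ and $s$ by $L$ and $\lambda$ by $L^{2-p}$, we may assume that $L=1$. Then $\lambda=1+2c$ and $\lambda p/2=c$, and we must show that

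$$
\|b\|^2\ge k(\theta+c)^2/\theta. \tag{5}
$$

Put $y=As$, $v=b-As$ and $P=\|s\|_p^p$. Lemma 2 gives $|s_i|\ge1$ on $T$, so $P\ge k$, and it gives $y^Tv=cP$. Therefore

$$
\|b\|^2=\|y\|^2+2cP+\|v\|^2. \tag{6}
$$

By (6), the inequality $f_\lambda(s)\le f_\lambda(0)$ reads $\|y\|^2\ge P$.

Suppose first that $c\le1$, so that $\theta=1$. Expanding $\|v-cy\|^2\ge0$ and using (6), we get

$$
\|b\|^2\ge(1-c^2)\|y\|^2+2c(1+c)P\ge(1+c)^2P,
$$

which proves (5).

Suppose next that $c>1$. Expanding $\|y-(\theta/c)v\|^2\ge0$ gives

$$
\|b\|^2\ge2(\theta+c)P+(1-\theta^2/c^2)\|v\|^2.
$$

If $\theta=c$, this proves (5). Otherwise $\theta=\rho<c$, and Lemma 2 gives $\theta\|v\|^2\ge\|A^Tv\|^2\ge c^2\sum_{i\in T}|s_i|^{2p-2}$. Hence

$$
\|b\|^2\ge(\theta+c)\sum_{i\in T}\left[2|s_i|^p+(c/\theta-1)|s_i|^{2p-2}\right].
$$

Since $2(1-p)(c/\theta-1)\le p$, the function $2x^p+(c/\theta-1)x^{2p-2}$ has derivative at least $px^{p-1}$ for $x\ge1$. Each bracket is therefore at least $1+c/\theta$, and (5) follows.

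2. Put $a=(k-\theta)/(k-1)$ if $\theta>1$, and $a=1$ if $\theta=1$. Let

$$
G=aI+\frac{\theta-a}{k}\mathbf 1\mathbf 1^T,\qquad A=G^{1/2},\qquad b=\frac{\theta+ac}{\sqrt\theta}\,\mathbf 1,\qquad \lambda=\frac a{1-p}.
$$

The matrix $G$ is positive definite, with unit diagonal and largest eigenvalue $\theta$. Up to an additive constant,

$$
f_\lambda(s)=a\sum_{i=1}^k\left(s_i^2+\frac{|s_i|^p}{1-p}-2\gamma s_i\right)+\frac{\theta-a}{k}\,(\mathbf 1^Ts-k)^2.
$$

By (4), every term is nonnegative and vanishes at $s=\mathbf 1$. So $\mathbf 1$ is a global minimizer and $\lambda_k\ge a/(1-p)$. Finally, $\|b\|^2\le k(\theta+c)^2/\theta$ gives $\beta^*(k)\le1/(1-p)$. □

**Remark 1** The function $\theta/(\theta+c)^2$ is strictly increasing on $(0,c]$. Hence, among matrices with unit columns, the identity is extremal for every $k$ if and only if $p\le2/3$. For $p>2/3$ and large $k$, positively correlated columns can keep $k$ entries nonzero for larger $\lambda$ than orthogonal columns can with the same $\|b\|$.

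## A Bessel inequality for the thresholds

Both (2) and Theorem 1 have the form $r_k^2\le C\|b\|^2/k$. These bounds are not summable over $k$, but the numbers $r_k^2$ are.

**Theorem 2** *The following statements hold.*

1. *If $\|a_i\|\le1$ for all $i$, then $\sum_k r_k^2\le\gamma\|b\|^2$. For every $p\in(0,1)$, the constant $\gamma$ is the smallest one valid in all dimensions.*
2. *If $\|A\|\le1$, then $\sum_k r_k^2\le\min\{\gamma,12\}\|b\|^2$.*

*Proof* The optimal value $V(\lambda)=\min f_\lambda$ is concave and nondecreasing for $\lambda\ge0$, and $0\le V\le\|b\|^2$. When $\lambda_k>0$, choose a global minimizer $s^k$ at $\lambda_k$ with at least $k$ nonzero entries.

1. Put $t_k=L(\lambda_k)$. Evaluate $f_{\lambda_{k+1}}$ at $s^k$ and use Lemma 2 to get

$$
V(\lambda_k)-V(\lambda_{k+1})\ge(\lambda_k-\lambda_{k+1})\,k\,t_k^p=k\int_{t_{k+1}}^{t_k}2\gamma\, t^{1-p}t_k^p\,dt\ge\gamma k\,(t_k^2-t_{k+1}^2).
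$$

Summation gives $\gamma\sum_k t_k^2\le\|b\|^2$, which is the stated inequality.

For sharpness, let $\nu=n^{-1/2}$ and $a=1-\nu$, where $n\ge2$. With orthonormal vectors $w_0,\dots,w_n$, take $a_i=\sqrt\nu\,w_0+\sqrt a\,w_i$ and $b=w_0$. Write $t=L(\lambda/a)$ and $\xi=\mathbf 1^Ts$. By (4),

$$
f_\lambda(s)=(\sqrt\nu\,\xi-1)^2+a\|s\|^2+\lambda\|s\|_p^p\ge(\sqrt\nu\,\xi-1)^2+2a\gamma t\,\xi,
$$

with equality on $\{0,t\}^n$. For $k\le n$, choose $\lambda$ so that $t=\sqrt\nu/(k\nu+a\gamma)$. The right side is then smallest at $\xi=kt$, so some global minimizer has $k$ nonzero entries. Thus $r_k\ge r^*(\lambda)\ge a\gamma t$, and as $n\to\infty$,

$$
\sum_k r_k^2\ge a^2\gamma^2\sum_{k=1}^n\frac{\nu}{(k\nu+\gamma)^2}\longrightarrow\gamma^2\int_0^\infty\frac{dx}{(x+\gamma)^2}=\gamma.
$$

2. Only the constant $12$ needs proof. We use the surrogate function of Jiao et al. (2016, Theorem 2 and Lemma 3) with step size one. Put $z=s^k+A^T(b-As^k)$. Since $\|A\|\le1$, there is a constant $C$, independent of $x$ and $\lambda$, such that

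$$
f_\lambda(x)\le\|x-z\|^2+\lambda\|x\|_p^p+C,
$$

with equality at $x=s^k$. In particular, $s^k$ minimizes the right side at $\lambda=\lambda_k$. So at least $k$ entries of $z$ satisfy $|z_i|\ge r_k$, and for $0<\lambda<\lambda_k$,

$$
V(\lambda_k)-V(\lambda)\ge\sum_i\left[e_{\lambda_k}(z_i)-e_\lambda(z_i)\right]=\sum_i2\int_0^{|z_i|}\left[h_\lambda(u)-h_{\lambda_k}(u)\right]du.
$$

Here we used $e_\lambda'(u)=2(u-h_\lambda(u))$ away from the threshold. The integrand is nonnegative. With $r=r^*(\lambda)$, it is at least $u-r$ on $(r,r_k)$, by (3). Hence $V(\lambda_k)-V(\lambda)\ge k(r_k-r)^2$.

Define $U$ by $U(r^2)=V(\lambda)$. Since $\lambda$ is a concave function of $r^2$, the function $U$ is concave. For almost every $r\le r_k/2$ it follows that

$$
U'(r^2)\ge\frac{U(r_k^2)-U(r^2)}{r_k^2-r^2}\ge k\,\frac{r_k-r}{r_k+r}\ge\frac k3.
$$

As the $r_k$ are nonincreasing, $U'(t)\ge\frac13\#\{k:r_k^2\ge4t\}$ almost everywhere. Integration over $t>0$ gives $\|b\|^2\ge\frac1{12}\sum_k r_k^2$. □

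## Thresholding networks and dependence on the parameters

We now turn to examples below the threshold. Let $\Omega=(0,\infty)\times(0,1)$ be the set of pairs $w=(\lambda,p)$.

**Definition 2** (*Thresholding network*) A network with $d$ nodes is a list of affine functions $z_j(x)=\zeta_j+\sum_{i<j}m_{ji}x_i$, $1\le j\le d$. Its outputs at $w\in\Omega$ are defined successively by

$$
x_j(w)=h_\lambda\big(z_j(x(w))\big).
$$

The network is *regular* at $w$ if $|z_j(x(w))|\ne r^*$ for all $j$. It is *active* at $w$ if $z_j(x(w))>r^*$ for all $j$. Node $j$ is *terminal* if $m_{ij}=0$ for all $i>j$.

Simulating a circuit by penalties with rapidly decreasing weights is an idea of Krentel (1990), which Fearnley et al. (2024) used for quadratic programs. Weights obtained by rescaling the variables of (1) depend on $p$. When $p$ varies, we therefore produce them by repeating variables.

**Lemma 3** *Let a network be regular on a compact set $K\subset\Omega$. There are integers $n_1,\dots,n_d\ge1$, an invertible matrix $A$ and a vector $b$ with the following property. For each $w\in K$, every global minimizer of (1) consists of blocks of lengths $n_1,\dots,n_d$, and all entries of block $j$ have the sign of $x_j(w)$, where $\operatorname{sign}(0)=0$. Moreover, either of the following can be arranged.*

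1. *For a given $\varepsilon>0$, we have $\|A-I\|<\varepsilon$, and $n_j=1$ for every terminal node.*
2. *Provided that $p$ is constant on $K$, we have $n_j=1$ for all $j$.*

*Proof* Let $M$ be a large integer. Put $\omega_j=1$ for terminal nodes and $\omega_j=M^{d+1-j}$ for the others. Then $\omega_i/\omega_j\le1/M$ whenever $m_{ij}\ne0$. Take $n_j=\omega_j$ in case 1 and $n_j=1$ in case 2. Consider

$$
\Phi(y)=\sum_{j=1}^d\frac{\omega_j}{n_j}\sum_{l=1}^{n_j}\left[(y_{jl}-z_j(\bar y))^2+\lambda|y_{jl}|^p\right],\qquad \bar y_j=\frac1{n_j}\sum_{l=1}^{n_j}y_{jl}.
$$

In case 1 this has the form (1), and the blocks of $A-I$ have norms $|m_{ij}|(n_i/n_j)^{1/2}=O(M^{-1/2})$. In case 2 it has the form (1) in the variables $s_j=\omega_j^{1/p}y_{j1}$. In both cases $A$ is triangular and invertible.

Let $y$ minimize $\Phi$. All estimates below are uniform in $w\in K$ and in $y$ as $M\to\infty$. As a function of $y_{jl}$ alone, $(n_j/\omega_j)\Phi$ is $\lambda|y_{jl}|^p$ plus a quadratic. The leading coefficient of this quadratic and half of its derivative at $y$ are

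$$
\alpha_j=1+\sum_{i>j}\frac{\omega_im_{ij}^2}{\omega_jn_j}=1+O(1/M),\qquad D_{jl}=y_{jl}-z_j(\bar y)-\delta_j,
$$

where

$$
\delta_j=\sum_{i>j}\frac{\omega_i}{\omega_j}\,m_{ij}\big(\bar y_i-z_i(\bar y)\big).
$$

Therefore

$$
y_{jl}=h_{\lambda/\alpha_j}(u_{jl}),\qquad u_{jl}=y_{jl}-\frac{D_{jl}}{\alpha_j}=z_j(\bar y)+\delta_j+\Big(1-\frac1{\alpha_j}\Big)D_{jl}. \tag{7}
$$

By (3), $D_{jl}=O(1)$. Downward induction on $j$ now gives $\delta_j=O(1/M)$ and $\bar y_j-z_j(\bar y)=O(1)$. Hence $u_{jl}=z_j(\bar y)+O(1/M)$.

By regularity and compactness, the numbers $z_j(x(w))$ stay a positive distance from $\pm r^*$. Upward induction on $j$ in (7) then gives $u_{jl}\to z_j(x(w))$ and $y_{jl}\to x_j(w)$ uniformly. By Lemma 1, the signs of $y_{jl}$ and $x_j(w)$ agree for large $M$. □

The next proof extracts squares from second differences, a standard device in the approximation theory of neural networks (Leshno et al. 1993; Kidger and Lyons 2020). Our networks have no input, and the variables $(\lambda,p)$ enter only through the thresholding function.

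**Lemma 4** *Let $K\subset\Omega$ be compact. Let $\mathcal V$ consist of the functions $w\mapsto\zeta+\sum_j m_jx_j(w)$, where $\zeta,m_j\in\mathbb R$ and the $x_j$ are the outputs of a network that is active on $K$. Then $\mathcal V$ is dense in $C(K)$.*

*Proof* Placing networks side by side shows that $\mathcal V$ is a linear space containing the constants. Fix $R>\max_Kr^*$, and put $\chi(w)=\partial_u^2h_\lambda(R)<0$. For $g\in\mathcal V$ and small $t>0$, adding three nodes shows that

$$
t^{-2}\left[h_\lambda(R+tg)+h_\lambda(R-tg)-2h_\lambda(R)\right]\in\mathcal V.
$$

This function tends uniformly to $\chi g^2$ as $t\to0$. So the closure $\overline{\mathcal V}$ is invariant under $g\mapsto\chi g^2$. The closed linear space $\chi\overline{\mathcal V}$ is therefore invariant under squaring, and hence is an algebra.

This algebra contains $\chi$, which vanishes nowhere, and it contains $\chi h_\lambda(u)$ for every constant $u\ge R$. If all these functions agree at $(\lambda,p)$ and $(\lambda',p')$, Lemma 1 gives $\lambda px^{p-1}=\lambda'p'x^{p'-1}$ for all large $x$. The two points are then equal, so the algebra separates points. The Stone–Weierstrass theorem gives $\chi\overline{\mathcal V}=C(K)$, and thus $\overline{\mathcal V}=C(K)$. □

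**Theorem 3** *Let $K_1,\dots,K_J\subset\Omega$ be pairwise disjoint compact sets, let $\sigma^1,\dots,\sigma^J\in\{-1,0,1\}^d$, and let $\varepsilon>0$. There are $n\ge d$, a matrix $A\in\mathbb R^{n\times n}$ with $\|A-I\|<\varepsilon$, and a vector $b$ with the following property. For $(\lambda,p)\in K_j$, the last $d$ entries of every global minimizer of (1) have the signs $\sigma^j$, and all its other entries are positive.*

*Proof* Let $K=\bigcup_jK_j$ and $R>\max_Kr^*$. For each $i\le d$, the function equal to $R\sigma_i^j$ on $K_j$ is continuous on $K$. By Lemma 4, some $g_i\in\mathcal V$ is so close to it that, on each $K_j$, we have $|g_i|\ne r^*$ and $\operatorname{sign}h_\lambda(g_i)=\sigma_i^j$. Place the active networks for $g_1,\dots,g_d$ side by side, and append $d$ terminal nodes with inputs $g_1,\dots,g_d$. Now apply case 1 of Lemma 3. □

**Remark 2** For $A=I$, the support shrinks as $\lambda$ grows. Theorem 3 shows that no monotonicity in $\lambda$ or in $p$ follows from any dimension-independent bound $\|A-I\|<\varepsilon$. The theorem gives no control of $n$ or $\|b\|$. The next section obtains control of $\|b\|$ for fixed $p$.

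## Attainable sparsity profiles

Fix $p\in(0,1)$. We construct a switch in which $k$ small entries and one large entry give the same fit at the same cost. A problem from Theorem 3, added with a small weight, breaks the tie. The tie comes from the subadditivity of $|x|^p$, as in the hardness reduction of Chen et al. (2014a).

**Lemma 5** *Let $E\ne\emptyset$ and $E'$ be disjoint compact subsets of $(0,\infty)$, and let $B>r^*(\max E)^2$. There is a constant $C$ such that, for every sufficiently large $k$, some problem (1) with $\|A\|\le1$ and $\|b\|^2\le Bk$ has the following property. Every global minimizer satisfies*

$$
k\le\|s\|_0\le k+C\quad\text{if }\lambda\in E,\qquad\qquad \|s\|_0\le C\quad\text{if }\lambda\in E'.
$$

*Proof* Choose $R$ slightly above $r^*(\max E)$, so that $R^2<B$ and $r^*(\lambda)\ne R$ on $E\cup E'$. Theorem 3 gives an objective $F_\lambda(x)=\|A_0x-b_0\|^2+\lambda\|x\|_p^p$ whose minimizers have last entry zero on $E$ and positive on $E'$. By Lemma 2, a suitable fixed multiple $y(x)$ of the last entry satisfies $y(x)=0$ on $E$ and $y(x)\ge R$ on $E'$, at every minimizer.

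For $\delta>0$, consider the following function of $u\in\mathbb R^k$, $v\in\mathbb R$ and $x$:

$$
\sum_{l=1}^k\left[(u_l+v-R)^2+\lambda|u_l|^p\right]+\lambda k|v|^p+\delta kF_\lambda(x)+\delta^2k\,(v-y(x))^2. \tag{8}
$$

At a minimizer, $u_l=h_\lambda(R-v)$ for each $l$, and $(v,x)$ minimizes

$$
H_\lambda(v)+\delta F_\lambda(x)+\delta^2(v-y(x))^2,\qquad H_\lambda(v):=e_\lambda(R-v)+\lambda|v|^p. \tag{9}
$$

The function (9) does not depend on $k$. For real $t$ and $v$ we have $|t|^p+|v|^p\ge|t+v|^p$, with equality only if $tv=0$. So the set of minimizers of $H_\lambda$ is $\{0,h_\lambda(R)\}$ for $\lambda\in E\cup E'$.

We claim that, for all small $\delta$, every minimizer of (9) satisfies

$$
R-v>r^*(\lambda)\quad\text{if }\lambda\in E,\qquad\qquad|R-v|<r^*(\lambda)\quad\text{if }\lambda\in E'. \tag{10}
$$

Take any sequence of minimizers $(v,x)$ with $\delta\to0$ and $\lambda\to\hat\lambda$ in $E\cup E'$. Compare $(v,x)$ with $(0,x')$, where $x'$ minimizes $F_\lambda$. This gives

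$$
H_\lambda(v)-\min H_\lambda=O(\delta^2),\qquad F_\lambda(x)-\min F_\lambda=O(\delta).
$$

So the sequence is bounded, and each limit point $(\hat v,\hat x)$ consists of minimizers of $H_{\hat\lambda}$ and $F_{\hat\lambda}$.

Next compare $(v,x)$ with $(v',x)$ for $v'\in\{0,h_\lambda(R)\}$. This gives $|v-y(x)|\le|v'-y(x)|$. Hence $\hat v$ is the point of $\{0,h_{\hat\lambda}(R)\}$ nearest to $y(\hat x)$. That point is $0$ if $\hat\lambda\in E$ and $h_{\hat\lambda}(R)$ if $\hat\lambda\in E'$. By the choice of $R$ and by (3), the strict inequalities (10) hold in the limit. The claim follows by compactness.

Fix $\delta$ so that (10) holds and $R^2+\delta\|b_0\|^2<B$. Then all $u_l$ are nonzero on $E$, and all are zero on $E'$. Let $C$ be the number of variables in $(v,x)$. In the variables $s=(u,k^{1/p}v,(\delta k)^{1/p}x)$, the function (8) has the form (1), with $\|b\|^2=k(R^2+\delta\|b_0\|^2)$. The first $k$ columns of $A$ are orthonormal, and the other $C$ columns have norm $O(k^{1/2-1/p})$. Thus $\|A\|\to1$ as $k\to\infty$.

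Finally, replace $(A,b)$ by $(\tau^{1/2-1/p}A,\tau^{1/2}b)$. This multiplies the minimizers by $\tau^{1/p}$ for every $\lambda$. A fixed $\tau>1$ close to $1$ gives $\|A\|\le1$ and $\|b\|^2\le Bk$ for all large $k$. □

**Definition 3** (*Attainable profile*) A *profile* is a continuous function $\kappa:K\to[0,\infty)$ on a compact set $K\subset(0,\infty)$ that takes finitely many values and is not identically zero. It is *attainable* if there is a constant $C$ such that, for every sufficiently large $N$, some problem (1) with $\|A\|\le1$ and $\|b\|^2\le N$ satisfies

$$
\big|\,\|s\|_0-N\kappa(\lambda)\big|\le C
$$

for all $\lambda\in K$ and all global minimizers $s$.

Let $v_1<\dots<v_J$ be the positive values of $\kappa$, and put $v_0=0$. Define

$$
E_i=\{\lambda\in K:\kappa(\lambda)\ge v_i\},\qquad \mathcal I(\kappa)=\sum_{i=1}^J(v_i-v_{i-1})\,r^*(\max E_i)^2.
$$

The number $\mathcal I(\kappa)$ depends only on the least nonincreasing majorant of $\kappa$.

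**Theorem 4** *Fix $p\in(0,1)$, and let $\kappa$ be a profile.*

1. *If $\mathcal I(\kappa)<1$, then $\kappa$ is attainable.*
2. *If $\kappa$ is attainable, then $\mathcal I(\kappa)\le\min\{\gamma,12\}$.*
3. *If $\kappa$ is attainable and has only one positive value, then $\mathcal I(\kappa)\le1$.*

*Proof* 1. Choose $B_i>r^*(\max E_i)^2$ with $\sum_i(v_i-v_{i-1})B_i\le1$. For each $i$, apply Lemma 5 with $E=E_i$, $E'=K\setminus E_i$, $B=B_i$ and $k=\lfloor(v_i-v_{i-1})N\rfloor$. The direct sum of these problems has $\|A\|\le1$ and $\|b\|^2\le N$. For $\lambda\in K$, its minimizers satisfy

$$
\|s\|_0=\sum_{i:\,\lambda\in E_i}(v_i-v_{i-1})N+O(1)=N\kappa(\lambda)+O(1).
$$

2. Attainability gives $r_k\ge r^*(\max E_i)$ for $1\le k\le Nv_i-C$. Hence $\sum_kr_k^2\ge N\mathcal I(\kappa)-O(1)$. Apply Theorem 2 and let $N\to\infty$.

3. Theorem 1 with $\rho=1$ says that $kr_k^2\le\|b\|^2\le N$. Take $k=\lfloor Nv_1-C\rfloor$ and let $N\to\infty$. □

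**Remark 3** Oscillation below the majorant costs asymptotically nothing in $\|b\|^2$. For example, a problem can come within any fixed relative margin of the threshold $\beta^*(k)$ for $\rho=1$. Below that threshold, its sparsity can still alternate any prescribed number of times between at least $k$ and at most a constant independent of $k$.

## The number of changes of sparsity

The preceding examples allow the dimension to grow with the profile. We now ask how many changes $n$ variables can produce. Adding one unit at a time to multiply the number of oscillations is the strategy of Mairal and Yu (2012) and, for neural networks, of Telgarsky (2016). The three branches of $h_\lambda$ account for a factor of three per variable. We gain more by using their curvature.

Fix $p\in(0,1)$ and put $q=1-p$. Consider the smooth plane curve with three components

$$
\Gamma=\{(0,g):g\in\mathbb R\}\cup\{(x,\varphi(x)):x\ne0\}.
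$$

Given affine functions $z_j(g_0,\dots,g_j)$ for $j\ge0$, define

$$
C_0=\mathbb R,\qquad C_{j+1}=\{(\xi,g_{j+1}):\xi\in C_j,\ (z_j(\xi),g_{j+1})\in\Gamma\}.
$$

If $C_j$ is a smooth curve and all zeros of $z_j$ on it are simple, then $C_{j+1}$ is a smooth curve. It consists of a *graph part*, where $z_j\ne0$ and $g_{j+1}=\varphi(z_j)$, and of a *vertical line* over each zero of $z_j$.

**Lemma 6** *Let $N_0=1$, $N_1=3$ and $N_{j+1}=2N_j+5N_{j-1}$. The functions $z_j$ can be chosen so that, for every $j$, all zeros of $z_j$ on $C_j$ are simple and there are at least $N_j$ of them.*

*Proof* For $j\ge1$ we also require two further properties. The coefficient of $g_j$ in $z_j$ is $-1$, and at least $N_j-N_{j-1}$ zeros lie on the graph part of $C_j$. The first property gives one simple zero on each vertical line, so together they give at least $N_j$ zeros.

Start with $z_0=g_0$ and $z_1=g_0-g_1$. On the graph part, $z_1$ has simple zeros at $g_0=\pm1$ and no others.

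Suppose that $z_0,\dots,z_j$ are chosen, where $j\ge1$. Write $z_j=\ell-g_j$, with $\ell$ affine in $g_0,\dots,g_{j-1}$. For $\varepsilon,\delta>0$, consider on $C_j\setminus\{z_j=0\}$ the function

$$
F=z_{j-1}+\varepsilon\varphi(z_j)+\delta g_j.
$$

We choose $\varepsilon$ small and then $\delta$ small, and find sign changes of $F$ in three places.

(a) Take $N_j-N_{j-1}$ zeros of $z_j$ on the graph part of $C_j$. At each of them, $z_{j-1}\ne0$ and $z_j$ changes sign. Choose a short arc leaving the zero on the side where $z_j$ and $z_{j-1}$ have opposite signs. Near the zero, $F$ has the sign of $z_j$. At the other end of the arc it has the sign of $z_{j-1}$, if $\varepsilon$ and $\delta$ are small. This gives one sign change for each zero.

(b) Take $N_{j-1}$ zeros $\xi$ of $z_{j-1}$ on $C_{j-1}$, and use $x=z_{j-1}$ as a local coordinate near each of them. On the graph part above this neighborhood, $g_j=\varphi(x)$ and $z_j\sim-\varphi(x)$ as $x\to0$. Hence

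$$
\operatorname{sign}(x)F=|x|-\varepsilon(1+o(1))|x|^{q^2}+\delta|x|^{-q}, \tag{11}
$$

where the $o(1)$ term does not depend on $\varepsilon$ or $\delta$. Fix a small $t_0>0$, so that the arcs $0<|x|\le t_0$ are disjoint, avoid the arcs in (a), and contain no zero of $z_j$. For small $\varepsilon$, (11) is positive at $|x|=t_0$. Since $q^2<1$, there is $t_1\in(0,t_0)$ such that its first two terms have a negative sum at $|x|=t_1$. For small $\delta$, (11) is negative there. It tends to $+\infty$ as $x\to0$. This gives four sign changes for each $\xi$, two on each side.

(c) On the vertical line over each such $\xi$, we have $F=\varepsilon\varphi(\ell(\xi)-g_j)+\delta g_j$. This runs from $-\infty$ to $+\infty$ on each of the half-lines $g_j<\ell(\xi)$ and $g_j>\ell(\xi)$. It gives two more sign changes for each $\xi$.

In total, we have $N_j-N_{j-1}+6N_{j-1}=N_{j+1}-N_j$ compact arcs with disjoint interiors, on each of which $F$ is continuous and has opposite signs at the ends. By Sard's theorem, $F$ has a regular value $\mu$ so close to $0$ that it is attained inside each arc. Then

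$$
z_{j+1}=-g_{j+1}-(z_{j-1}+\delta g_j-\mu)/\varepsilon
$$

equals $(\mu-F)/\varepsilon$ on the graph part of $C_{j+1}$, and it has all the required properties. □

**Theorem 5** *For every $p\in(0,1)$ and $n\ge3$, there are an invertible $A\in\mathbb R^{n\times n}$, a vector $b$ and a finite increasing sequence of values of $\lambda$ with the following properties. At each of these values, all global minimizers of (1) have the same number of nonzero entries. Along the sequence, this number changes at least $6(1+\sqrt6)^{n-3}$ times.*

*Proof* Put $d=n-2$, and take $z_0,\dots,z_d$ from Lemma 6. Consider the following system in $g_0,\dots,g_d$:

$$
(z_j-\eta g_{j+1},\,g_{j+1})\in\Gamma\quad(0\le j<d),\qquad z_d=0. \tag{12}
$$

For $\eta=0$, choose $N_d$ solutions. Near each of them, every membership in (12) is a single smooth equation. The Jacobian is nonsingular, because each equation has a nonzero differential on the manifold defined by the preceding ones. By the implicit function theorem, for small $\eta$ there are $N_d$ distinct nearby solutions with nonsingular Jacobian.

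Take $\eta=\bar\lambda p/2$ with $\bar\lambda$ small, and put $x_{j+1}=z_j-\eta g_{j+1}$. As $\bar\lambda\to0$, both $L(\bar\lambda)$ and $\eta/r^*(\bar\lambda)$ tend to $0$. So we can fix $\bar\lambda$ such that, at each solution and for each $j<d$, one of the following holds with $\lambda=\bar\lambda$:

- $|x_{j+1}|>L$ and $z_j=\psi(x_{j+1})$;
- $x_{j+1}=0$ and $|z_j|<r^*$.

By Lemma 1, each solution is generated from its first coordinate $g_0$ by the recursion

$$
x_{j+1}=h_\lambda(z_j),\qquad g_{j+1}=(z_j-x_{j+1})/\eta\qquad(0\le j<d) \tag{13}
$$

at $\lambda=\bar\lambda$, and no $|z_j|$ equals $r^*$. In particular, the first coordinates $\tau$ of the $N_d$ solutions are distinct.

Near each $\tau$, the recursion (13) is smooth in $g_0$, and the signs of $x_1,\dots,x_d$ are constant. Since the Jacobian is nonsingular, $z_d$ has a simple zero at $g_0=\tau$. Choose $\tau^-<\tau<\tau^+$ within this neighborhood, with $z_d\ne0$ at $\tau^\pm$ and with the intervals $[\tau^-,\tau^+]$ disjoint. Add a node $x_{d+1}=h_\lambda(M'z_d)$, where $M'$ is so large that $M'|z_d|>r^*(\bar\lambda)$ at all points $\tau^\pm$. This node is zero at $\tau$ and nonzero at $\tau^\pm$. So the number of nonzero nodes changes twice within each triple.

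It remains to drive $g_0$ by $\lambda$. Fix $R>r^*(\bar\lambda)$, add a first node $x_0=h_\lambda(R)$, and set

$$
g_0=M\big(x_0-h_{\bar\lambda}(R)\big).
$$

With $\eta$ held fixed, every $g_j$ is affine in $x_0,\dots,x_j$. We thus have a thresholding network with $d+2=n$ nodes.

Since $\partial_\lambda h_\lambda(R)<0$, for large $M$ the $3N_d$ chosen values of $g_0$ are attained in monotone order, at values of $\lambda$ that tend to $\bar\lambda$ as $M\to\infty$. The later nodes depend only on $(g_0,\lambda)$, and continuously so near these points. For large $M$, the network is therefore regular at these values of $\lambda$ and has the signs found above.

Case 2 of Lemma 3 now gives a problem (1) with at least $2N_d$ changes. Since $(1+\sqrt6)^2=2(1+\sqrt6)+5$, induction gives $N_d\ge3(1+\sqrt6)^{d-1}$. □

**Remark 4** For $n\ge14$ the count exceeds $3^n$, and as $n$ grows some sign pattern is left and re-entered exponentially often. The worst case for every $p\in(0,1)$ thus lies beyond those for both $p=0$ and $p=1$. The construction gives no bound on the condition number of $A$, and we do not claim that the base $1+\sqrt6$ is optimal.

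## Numerical comparison

Table 1 evaluates the constant $C$ in the threshold $C(\|b\|^2/k)^{1-p/2}$, for $\max_i\|a_i\|=1$ and $\|A\|^2=\rho$. The entries come directly from (2) and Theorem 1. No constant smaller than the last column is valid for all $k$ under the hypotheses of Theorem 1.

**Table 1** Constants in the sparsity threshold

| $p$ | $\rho$ | Chen et al. (2014a) | Jiao et al. (2016) | Theorem 1 |
|---|---|---|---|---|
| 1/2 | 1 | 1.68 | 1.19 | 1.09 |
| 1/2 | 9 | 1.68 | 2.06 | 1.09 |
| 2/3 | 1 | 2.08 | 1.44 | 1.19 |
| 2/3 | 9 | 2.08 | 3.00 | 1.19 |
| 9/10 | 1 | 4.04 | 2.82 | 1.53 |
| 9/10 | 9 | 4.04 | 7.58 | 2.04 |

## Conclusion

Under bounds on the column norms and the spectral norm, the sparsity threshold of Jiao et al. (2016) can be lowered to $\beta^*(k)$, and its constant can be lowered no further. The thresholds also satisfy a Bessel inequality. For fixed $p$ and $\|A\|\le1$, this inequality describes the attainable profiles up to the factor $\min\{\gamma,12\}$. For profiles with one positive value, Theorem 4 is exact apart from the boundary case $\mathcal I(\kappa)=1$.

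Three questions remain open: the exact threshold for finite $k$ when $\theta>1$, the exact condition for general profiles, and the true growth rate of the number of changes.
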